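# A Communication Trichotomy for Queries on Databases Aggregated by Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the databases of several agents are aggregated, one would like to query the outcome without collecting the data. We determine when this can be done cheaply. Our result covers every isomorphism-invariant query, and every aggregator that is unanimous, grounded, independent, monotonic and permutation-neutral and lets no agent dictate any fact. Over a domain of $N$ elements, deciding whether a given tuple is an answer has deterministic communication cost $O(1)$ or $\Theta(\log N)$, or else requires $\Omega(N)$ bits for infinitely many $N$, even with randomisation and unlimited interaction. Two explicit fragments of first-order logic describe the cheap cases exactly. For the same queries and aggregators we also prove a dichotomy for one-round protocols.

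## 1 Introduction

Several agents hold databases over one schema, and a voting rule decides which facts enter the collective database. Belardinelli and Grandi [1] study this setting as a first-order counterpart of judgment and graph aggregation [4, 7]. They ask when one can query the agents separately and combine the answers, so that the collective database never has to be built. They give sufficient conditions, notably that union commutes with the language $\mathcal L^+_\exists$ generated from atoms by $\lor$ and $\exists$, and leave the general problem open.

The individual answers are often insufficient. Two agents may each know three students, and whether they jointly know five depends on the overlap. This query is nevertheless cheap, since each agent need only list up to five names. To learn when collecting the data is unavoidable, we must therefore allow arbitrary messages and follow-up questions.

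**Our Contribution.** We classify the cost of deciding whether a given tuple answers a query on the aggregated database. Queries need only be invariant under isomorphism: we assume neither definability nor computability. Aggregators must satisfy five axioms from [1] and have no dictator for any fact.

Theorem 2 shows that either a bounded number of single-tuple lookups suffices, or randomised protocols need linearly many bits for infinitely many domain sizes. The first alternative holds exactly for an explicit first-order language, and a second language captures constant deterministic cost. In particular, every query of sublinear cost is first-order definable and has at most logarithmic cost. For non-trivial uniform quota rules, the lower bound is within a logarithmic factor of transmitting the hard databases in full.

The lower bound holds at all large domain sizes in three cases:

- Under majority and intersection, only quantifier-free queries escape it.
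- Under union, the only homomorphism-preserved queries that escape it are positive Boolean combinations of $\mathcal L^+_\exists$ formulas.
- For Boolean combinations of conjunctive queries with inequalities, it is decidable whether it applies.

**Related Work.** Commutation of aggregation with propositional connectives is the subject of truth-functional judgment aggregation [5]. For unions of distributed data, Woodruff and Zhang [18] prove lower bounds for a list of statistical and graph problems, and Ketsman and Neven [11] optimise oblivious broadcasting for full conjunctive queries without self-joins. Small matchings and hitting sets admit small sketches [3], and streaming dichotomies are known for finding a fixed subgraph [17]. Razborov's theorem on symmetric predicates [16] concerns, in our terms, one unary relation and two agents. We know of no earlier classification covering all queries over an arbitrary schema.

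Our proofs use three existing ideas. The first is the reduction from disjointness through monotone block sensitivity, as in Knop et al. [12]. The second is the replacement of a sunflower by its kernel [8], in the form based on cover numbers [9]. The third is the bounded search tree for hitting sets [6]. The main new step is to use invariance to turn a sublinear bound into constant bounds on both the width and the depth of a search.

**Structure of the Paper.** Sections 2 and 3 introduce databases and aggregators. Section 4 states the main theorem and proves its upper bounds, and Sections 5 and 6 complete the proof. Section 7 treats particular rules, languages and protocols, and Section 8 concludes.

## 2 Preliminaries on Databases

We fix a finite relational schema with arities between $1$ and $r$, and the domain $\mathcal U=\{1,2,\dots\}$. An *instance* is a finite set of *facts* $P(\vec u)$. We write $\mathit{adom}(D)$ for the elements occurring in $D$, and $D[S]$ for the facts of $D$ all of whose elements lie in $S$. Adding or removing one member of a set is denoted by $+$ or $-$.

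Two facts have the same *sort* if a permutation of $\mathcal U$ maps one to the other. The number $\sigma$ of sorts is finite.

**Definition 1 (Query [2]).** An $\ell$-ary query $q$ assigns to each instance a set $ans(D,q)\subseteq\mathcal U^\ell$, such that $ans(\rho D,q)=\rho\,ans(D,q)$ for every permutation $\rho$ of $\mathcal U$.

We allow $\ell=0$. As in [1], first-order formulas have no constants and their quantifiers range over the active domain, so they define queries.

**Definition 2 (Pattern).** A *pattern* $p$ is an atom whose entries are elements or variables, taken up to renaming of variables. Its set of elements is $el(p)$. It is *proper* if it has a variable; otherwise it is a fact.

A *match* of $p$ is obtained by replacing its distinct variables with distinct elements outside $el(p)$. These elements form the *petal* of the match. Matches are *disjoint* if their petals are pairwise disjoint. A *cover* of $p$ in $D$ is a set that meets the petal of every match of $p$ in $D$.

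The *generalisation* $p{\restriction}S$ replaces the distinct elements of $p$ outside $S$ by distinct new variables. Every match of $p$ is a match of $p{\restriction}S$, with its petal enlarged by $el(p)\setminus S$. A pattern has at most $2^r$ generalisations. All matches of a pattern have the same sort, which we call its sort.

**Example 1.** A university records relations $\mathit{Takes}/2$ and $\mathit{Offered}/1$. The matches of $\mathit{Takes}(z,\text{logic})$ in an instance are the enrolments in logic, and each petal consists of one student. The only minimal cover of $\mathit{Offered}(z)$ is the set of courses on offer. ∎

## 3 Aggregators

Let $\mathcal N=\{1,\dots,n\}$ be the set of agents. An aggregator $F$ maps each profile $\vec D=(D_1,\dots,D_n)$ to an instance. We impose the following axioms from [1].

**Unanimity:** a fact held by every agent is accepted.

**Groundedness:** a fact held by no agent is rejected.

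**Independence:** whether a given fact is accepted depends only on who holds it.

**Monotonicity:** an accepted fact remains accepted when more agents hold it.

**Permutation-Neutrality:** $F(\rho\vec D)=\rho F(\vec D)$ for every permutation $\rho$ of $\mathcal U$.

Together they say that each sort has an upward closed family of *winning* coalitions, containing $\mathcal N$ but not $\emptyset$, and that a fact is accepted iff its holders win.

**Definition 3 (Regular Aggregator).** A sort is *joint* if some minimal winning coalition has at least two members. Otherwise all minimal winning coalitions are singletons, whose members we call *nominators*. The sort is then *dictated* if it has one nominator, and *pooled* if it has several. An aggregator is *regular* if it satisfies the five axioms and no sort is dictated.

For $n\ge2$, every quota rule with one quota $1\le q_P\le n$ per relation symbol is regular. So is every oligarchy of at least two agents. All sorts are pooled under union, and all are joint under strict majority and intersection. We call facts and patterns pooled or joint according to their sort. Unless stated otherwise, $F$ is regular from now on.

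## 4 Aggregation and Query Answering

All agents know a tuple $\vec u\in[N]^\ell$, and agent $i$ privately holds an instance $D_i$ over $[N]=\{1,\dots,N\}$. They broadcast bits until the transcript determines whether $\vec u\in ans(F(\vec D),q)$.

Let $\mathrm{det}(N)$ be the least worst-case number of bits used by a deterministic protocol. Let $\mathrm{rand}(N)$ be the corresponding number with public coins and error at most $1/3$. Local computation is free, and constants may depend on the schema, $F$ and $q$.

If $q$ commutes with $F$ in the sense of [1], through an independent rule on answers, then one bit per agent suffices. The next question therefore asks how far that approach can be extended.

**Question 1.** For which queries is the cost sublinear in $N$, and how small is it then?

We need two languages. Let $\theta(\vec x,\vec z)$ range over the atoms with distinct variables $\vec x,\vec z$, possibly repeated within the atom, that yield pooled facts when these variables receive distinct values. Giving distinct values to $\vec x$ alone turns $\theta$ into a pattern.

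Let $\mathrm{cov}_\theta(\vec x,\vec y)$ say that the values of $\vec x$ are distinct and that $\vec y$ lists, without repetition, an inclusion-minimal cover of this pattern. Here $\vec y$ is a possibly empty list of further variables. This condition is first-order.

**Definition 4 (Selection and Cover Languages).** The language $\mathcal L_{sel}$ consists of the Boolean combinations of $\top$, equalities, atoms, and formulas $\exists\vec z\,(\theta(\vec x,\vec z)\land\eta)$. Here $\eta$ is a conjunction of inequalities that includes all those between distinct variables of $\theta$, and may mention further free variables.

The language $\mathcal L_{cov}$ is given by
$$\varphi::=\top\mid x=x'\mid P(\vec x)\mid\neg\varphi\mid\varphi\land\varphi\mid\exists\vec y\,(\mathrm{cov}_\theta(\vec x,\vec y)\land\varphi).$$

Both languages depend on $F$ only through its set of pooled sorts.

**Theorem 2 (Trichotomy).** *For every regular aggregator and every query $q$, exactly one of the following holds.*

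1. *$q$ is definable in $\mathcal L_{sel}$, and $\mathrm{det}(N)=O(1)$.*
2. *$q$ is definable in $\mathcal L_{cov}$ but not in $\mathcal L_{sel}$, and $\mathrm{det}(N)=\Theta(\log N)$.*
3. *$q$ is not definable in $\mathcal L_{cov}$, and for some $\varepsilon>0$ we have $\mathrm{rand}(N)\ge\varepsilon N$ for infinitely many $N$.*

*If all sorts are pooled, or all are joint, the bound in (3) holds already for profiles with $O(N)$ facts.*

**Example 2.** Aggregate instances from Example 1 by union. "Somebody takes course $x$" falls under (1). "Exactly one course is offered, and somebody takes it" falls under (2). "Somebody takes an offered course" falls under (3). Its disjunction with "at least ten courses are offered" falls under (2), because the join then matters only when the courses can be listed. ∎

The upper bounds use one kind of request. A *probe* $(p,B)$ asks each agent for one match of $p$ in its instance whose petal avoids the finite set $B$, or for a report that there is none. If $p$ is pooled, the nominators' replies answer the same request for $F(\vec D)$. If $p$ is a fact of any sort, the replies determine whether it is accepted.

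**Lemma 3.** *Queries in $\mathcal L_{sel}$ have $\mathrm{det}(N)=O(1)$. Queries in $\mathcal L_{cov}$ are decided by boundedly many probes, and have $\mathrm{det}(N)=O(\log N)$.*

*Proof.* An atom needs one bit per agent. So does $\exists\vec z(\theta\land\eta)$, which holds in the outcome iff it holds for some nominator.

For $\mathcal L_{cov}$ we use induction on formulas. Only the quantifier needs attention, so we show how to list the minimal covers of size $j$ of a pooled pattern $p$ in $F(\vec D)$. Start with $B=\emptyset$ and probe $(p,B)$. If the outcome has no such match, $B$ is a cover. Otherwise, provided $|B|<j$, branch on adding to $B$ one element of the petal found.

This tree has depth at most $j$ and branching at most $r$. It reaches every minimal cover $B'$ of size $j$: a set $B\subsetneq B'$ is not a cover, and the petal found for it meets $B'\setminus B$. Minimality of a candidate is tested with $j$ further probes. We then evaluate the subformula on each ordering of each minimal cover.

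Every probe is determined by $\vec u$ and earlier replies, and every reply has $O(\log N)$ bits. ∎

## 5 Lower Bounds

Fix $\vec u$, let $A$ be its set of entries, and let $Q(D)$ be the truth value of $\vec u\in ans(D,q)$. Then $Q$ is invariant under permutations fixing $A$ pointwise. Up to permutations there are finitely many tuples $\vec u$, so constants obtained for each can be made uniform.

We use three classical bounds for two players, Alice and Bob.

- **Disjointness [10, 15].** If they hold $X,Y\subseteq[m]$, distinguishing $|X\cap Y|=0$ from $|X\cap Y|=1$ requires $\Omega(m)$ bits, with public coins and error $1/3$.
- **Index [13].** If they hold $X\subseteq[m]$ and $j\in[m]$, and only Alice speaks, then Bob needs $\Omega(m)$ bits to decide whether $j\in X$, with public coins and error $1/3$.
- **Equality [14].** If they hold $i,j\in[m]$, deciding $i=j$ deterministically requires $\Omega(\log m)$ bits.

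Alice will play one agent and Bob all the others.

**Lemma 4.** *Let $\mathcal E$ and $\mathcal G$ be publicly known finite sets of facts, with $\mathcal G$ of a single sort $s$. Suppose Alice holds $G\subseteq\mathcal G$, and Bob holds $E\subseteq\mathcal E$ and $G'\subseteq\mathcal G$. Without communicating, and using only facts of $\mathcal E\cup\mathcal G$, they can form a profile with outcome*

- *$E\cup G$, if $s$ is pooled;*
- *$E\cup(G\cap G')$, if $s$ is joint and $\mathcal E\cap\mathcal G=\emptyset$.*

*Proof.* Alice plays a member $a$ of a minimal winning coalition $C$ for $s$. Let $V$ consist of the facts of $\mathcal E$ for which $\mathcal N-a$ loses. For these facts $\{a\}$ also loses, as otherwise their sort would be dictated.

Agent $a$ submits $V\cup G$ and all others submit $E$. If $s$ is joint, the members of $C-a$ also submit $G'$. By the choice of $V$, a fact of $\mathcal E\setminus\mathcal G$ is accepted iff it lies in $E$.

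Consider a fact of $\mathcal G$. If $s$ is pooled, both $\{a\}$ and $\mathcal N-a$ win, so the fact is outside $V$ and is accepted iff it lies in $E\cup G$. If $s$ is joint, its holders form a subset of $C$, which equals $C$ iff the fact lies in $G\cap G'$. ∎

**Definition 5 (Hardness).** An *$m$-embedding* assigns an instance to Alice's agent for each $X\subseteq[m]$, and instances to Bob's agents for each $Y\subseteq[m]$. The value of $Q$ on the outcome must be one fixed truth value whenever $|X\cap Y|=0$, and the other whenever $|X\cap Y|=1$. Its *size* is the total number of elements used, including $A$, plus the total number of pooled facts used.

We call $Q$ *hard* if, for some $K$, it has $m$-embeddings of size at most $Km$ for infinitely many $m$. We call it *uniformly hard* if it has $m$-embeddings using $O(m)$ facts for all $m$.

Uniform hardness implies hardness. After renaming elements, the disjointness bound gives $\mathrm{rand}(N)=\Omega(N)$ for infinitely many $N$ if $Q$ is hard, and for all large $N$ if it is uniformly hard.

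Let $\|E\|$ be $|A\cup\mathit{adom}(E)|$ plus the number of pooled facts in $E$. A *configuration of order $m$ at $E$* is any of the following, where $i$ ranges over $[m]$.

- **(a)** Disjoint sets $B_i\subseteq E$, all of one pooled sort, with $Q(E\setminus B_i)\ne Q(E)$.
- **(b)** Distinct facts $\beta_i$ of one joint sort, with $Q(E+\beta_i)\ne Q(E)$.
- **(c)** $2m$ disjoint matches $\alpha_i,\beta_i$ of one proper pooled pattern, with petals avoiding $A$, such that $\alpha_i\in E$ and $Q(E+\beta_i)\ne Q(E)$.

**Lemma 5.** *A configuration of order $m$ at $E$ yields an $m$-embedding of size at most $2^r\|E\|+rm$ that uses at most $2^r|E|+m$ facts.*

*Proof.* We apply Lemma 4. In case (a), Alice holds $\bigcup_{i\notin X}B_i$ and Bob holds $E\setminus\bigcup_{i\in Y}B_i$. The outcome is $E\setminus\bigcup_{i\in X\cap Y}B_i$.

In case (b), take $G=\{\beta_i:i\in X\}$ and $G'=\{\beta_i:i\in Y\}$.

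In case (c), let $\tau_Y$ exchange the petals of $\alpha_i$ and $\beta_i$, variable by variable, for every $i\in Y$. This involution fixes $A$. Alice holds $\{\alpha_i:i\in X\}$ and Bob holds $\tau_YE$. The image of the outcome under $\tau_Y$ is
$$E\cup\{\beta_i:i\in X\cap Y\}.$$
Each fact of $E$ has at most $2^r$ images as $Y$ varies, which gives the bounds. ∎

The next two lemmas separate the first two cases of Theorem 2. Throughout, *new* elements are distinct and lie outside all the finite sets already under discussion.

**Lemma 6.** *If $Q(E+\beta)\ne Q(E)$ for a joint fact $\beta$ with $el(\beta)\not\subseteq A$, then Index on $[m]$ reduces to evaluating $Q$ on profiles over $O(m)$ elements.*

*Proof.* Take matches $\beta_1,\dots,\beta_m$ of $\beta{\restriction}A$ with new petals, and let $\tau_j$ exchange the petals of $\beta$ and $\beta_j$. Since $\beta\notin E$, no $\beta_i$ lies in any $\tau_jE$. In Lemma 4, give Alice $\{\beta_i:i\in X\}$, and give Bob $\tau_jE$ and $\{\beta_j\}$. The outcome is $\tau_j(E+\beta)$ if $j\in X$, and $\tau_jE$ otherwise. ∎

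**Lemma 7.** *If $q$ is not definable in $\mathcal L_{sel}$, then $\mathrm{det}(N)=\Omega(\log N)$.*

*Proof.* The *trace* of $D$ consists of $D[A]$ and the set of patterns $\alpha{\restriction}A$ for pooled $\alpha\in D$. There are finitely many traces, each describable in $\mathcal L_{sel}$. Hence, for some $\vec u$, two instances have the same trace and different values of $Q$. Their union has this trace too. Moving from each to the union one fact at a time, we find $E$ and $E+\beta$ with the same trace and different values. In particular, $el(\beta)\not\subseteq A$.

If $\beta$ is joint, Lemma 6 with singleton sets $X$ gives a reduction from Equality.

If $\beta$ is pooled, some $\alpha\in E$ has $\alpha{\restriction}A=\beta{\restriction}A$. Take matches $\beta_1,\dots,\beta_m$ of this pattern with new petals. All values $Q(E+\beta_i)$ agree. Since $Q(E+\alpha)\ne Q(E+\beta)$, they differ from $Q(E+\gamma)$ for some $\gamma\in\{\alpha,\beta\}$.

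Let $\tau_j$ exchange the petals of $\gamma$ and $\beta_j$. Give Alice $\{\beta_i\}$ and Bob $\tau_jE$. The image of the outcome under $\tau_j$ is $E+\gamma$ if $i=j$, and $E+\beta_i$ otherwise. This again reduces Equality on $[m]$ to profiles over $O(m)$ elements. ∎

## 6 The Structure of Cheap Queries

We now show that hardness is the only obstacle to definability in $\mathcal L_{cov}$. The proof passes through two properties of $Q$.

An *extension* of $E$ is a pair $(H,I)$, where $I\subseteq\mathcal U$ avoids $A\cup\mathit{adom}(E)$ and every fact of the instance $H$ contains an element of $I$. The *patterns of the extension* are the proper patterns $\beta{\restriction}(\mathcal U\setminus I)$ for $\beta\in H$.

**(P1)** There is $c\ge1$ such that $Q(E\cup H)=Q(E)$ whenever $(H,I)$ is an extension of $E$ and each of its pooled patterns has $c$ disjoint matches in $E$.

**(P2)** For every $K$, only finitely many $m$ admit a configuration (a) of order $m$ at an instance with $\|E\|\le Km$.

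Property (P1) says that $Q$ cannot detect how further matches of abundant patterns are joined to one another. Property (P2) says that large instances have few indispensable parts.

A match is *fresh* for $E$ if its petal avoids $A\cup\mathit{adom}(E)$. By invariance, $Q(E+\beta)$ is the same for all fresh matches $\beta$ of a given pattern. We say that $E$ *absorbs* a proper pattern $p$ if $Q(E'+\beta)=Q(E')$ for all $E'\supseteq E$ and all matches $\beta$ of $p$ fresh for $E'$. Absorption passes to supersets of $E$.

**Lemma 8.** *Suppose $Q$ is not uniformly hard. Then:*

1. *every instance absorbs every proper joint pattern;*
2. *if $E$ absorbs all patterns of an extension $(H,I)$, then $Q(E\cup H)=Q(E)$.*

*Proof.* (1) If one fresh match changes the value at $E'$, then all do. This gives configurations (b) of every order at the fixed instance $E'$, so $Q$ is uniformly hard by Lemma 5.

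(2) We use induction on $|H|$, for all $E$ and $I$ at once. The case $H=\emptyset$ is trivial. We may assume $I\subseteq\mathit{adom}(H)$. Choose $\beta\in H$ and put $p=\beta{\restriction}(\mathcal U\setminus I)$.

Given $m$, form copies $H_1,\dots,H_m$ of $H$ by renaming $I$ to disjoint new sets $I_1,\dots,I_m$. Let $\beta_i$ be the copy of $\beta$ in $H_i$. Take further matches $\alpha_1,\dots,\alpha_m$ of $p$ with new petals, and set
$$E_m=E\cup\bigcup_{j\le m}(H_j-\beta_j)\cup\{\alpha_1,\dots,\alpha_m\}.$$

Starting from $E$, add the sets $H_j-\beta_j$ one at a time, and then the facts $\alpha_j$. The former steps preserve $Q$ by the induction hypothesis applied to $(H_j-\beta_j,I_j)$, and the latter by absorption. Thus $Q(E_m)=Q(E)$. Starting instead from $E\cup H_i$, and skipping the set $H_i-\beta_i$, we obtain
$$Q(E_m+\beta_i)=Q(E\cup H_i)=Q(E\cup H).$$

If $Q(E\cup H)\ne Q(E)$, we therefore have a configuration (b) or (c) of order $m$ at $E_m$, for every $m$. As $|E_m|=O(m)$, Lemma 5 makes $Q$ uniformly hard. ∎

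Both Lemma 8 and (P1) imply the following, by taking $I=\mathcal U\setminus S$.

**(Trimming)** If $S$ contains $A$ and all elements of the pooled facts of $E$, then $Q(E)=Q(E[S])$.

**Lemma 9.** *If $Q$ is not hard, it satisfies (P1) and (P2).*

*Proof.* Lemma 5 gives (P2). For (P1), by Lemma 8 it suffices to find $c$ such that an instance absorbs every proper pooled pattern of which it contains $c$ disjoint matches.

Suppose there is no such $c$. Among disjoint petals, at most $|A|$ meet $A$. So for every $m$ we can find an instance $E$, disjoint matches $\alpha_1,\dots,\alpha_m\in E$ of a proper pooled pattern with petals avoiding $A$, and a fresh match $\beta$ with $Q(E+\beta)\ne Q(E)$. Keeping the $\alpha_i$ and $\beta$ fixed, choose $E$ inclusion-minimal.

Let $h$ be the number of pooled facts of $E$ other than the $\alpha_i$. By Trimming and minimality, every element of $E$ lies in $A$ or in a pooled fact of $E+\beta$. Hence
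$$\|E\|\le\|E+\beta\|\le|A|+(r+1)(m+h+1).$$

If $h\le m$, take $m$ disjoint fresh matches $\beta_i$. Together with the $\alpha_i$ they form a configuration (c) of order $m$, and $\|E\|=O(m)$.

If $h>m$, let $\gamma$ be one of these $h$ facts. Minimality gives $Q(E-\gamma)=Q(E+\beta-\gamma)$. So deleting $\gamma$ changes the value at $E$ or at $E+\beta$. One of these two instances thus has a configuration (a) of order at least $h/(2\sigma)$, while $\|E+\beta\|=O(h)$.

The constants do not depend on $m$, and the orders tend to infinity. By Lemma 5, $Q$ is hard, a contradiction. ∎

Assume now (P1) and (P2), put $k=rc$, and consider an instance $D$. A pooled pattern is *light* if it has a cover of size at most $k$ in $D$, and *heavy* otherwise.

A pooled fact is heavy iff it belongs to $D$. A proper heavy pattern has $c$ disjoint matches in $D$, since the petals of a maximal disjoint family form a cover. In particular, heavy patterns have all their elements in $\mathit{adom}(D)$, so they form a finite set $\Pi$.

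**Definition 6 (Exploration).** An *exploration* of $D$ of depth $T$ is a chain of finite sets $A=S_0\subseteq\dots\subseteq S_T$ such that, for $t<T$, every light pattern $p$ with $el(p)\subseteq S_t$ has a cover of size at most $k$ inside $S_{t+1}$. Its *summary* consists of $S_T$, the joint facts of $D[S_T]$, and the set
$$Z=\{p\in\Pi:el(p)\subseteq S_T\}.$$

An exploration may keep discovering elements for arbitrarily long, for example along a path. The central lemma says that it can nevertheless be stopped at a fixed depth.

**Lemma 10.** *If $Q$ satisfies (P1) and (P2), there is $T$ such that $Q(D)$ is determined by the summary of any exploration of $D$ of depth $T$.*

*Proof.* Take an exploration of depth $T$. We shall choose $T$ from a constant that depends on neither $D$ nor the exploration. First observe that, for $p\in\Pi$ and $t<T$,
$$el(p)\cap(S_{t+1}\setminus S_t)=\emptyset\quad\Longrightarrow\quad p{\restriction}S_t\in\Pi.\tag{$*$}$$
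Otherwise $p{\restriction}S_t$ has a cover $B\subseteq S_{t+1}$ of size at most $k$. Since $B$ avoids $el(p)\setminus S_t$, it also covers $p$, which is impossible.

*Step 1: representing patterns by facts.* For proper $p\in\Pi$, let $M_p$ consist of $c$ matches of $p$. Choose all these petals, across all $p$, pairwise disjoint and outside $\mathit{adom}(D)\cup S_T$. For a fact $p\in\Pi$, put $M_p=\{p\}$. The sets $M_p$ are pairwise disjoint.

Let $J$ be the set of joint facts of $D$. For $W\subseteq\Pi$ define
$$M(W)=\bigcup_{p\in W}M_p,\qquad g(W)=Q(M(W)\cup J).$$
Applying (P1) to $D$, with $I$ the union of the added petals, gives $g(\Pi)=Q(D)$.

Call $W\subseteq\Pi$ *closed* if it contains every heavy generalisation of each of its members. Both $\Pi$ and $Z$ are closed, as is any intersection of closed sets. Deleting the members of $\Pi\setminus Z$ in order of decreasing $|el(p)|$ leads from $\Pi$ to $Z$ through closed sets.

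We claim that $g(\Pi)=g(Z)$. If not, there are $W$ and $p_0\in W\setminus Z$ such that $W$ and $W-p_0$ are closed and
$$g(W)\ne g(W-p_0).$$
Keeping $p_0$ fixed, choose $W$ inclusion-minimal with these properties.

*Step 2: $W$ is bounded.* Call $p\in W$ a *leaf* if it is a generalisation of no other member of $W$. Every member is a generalisation of a leaf, so there are at least $|W|/2^r$ leaves.

For a leaf $p\ne p_0$, both $W-p$ and $W-p-p_0$ are closed. By minimality they have the same value under $g$. So deleting $p$ changes $g$ at $W$ or at $W-p_0$.

Put $J'=J[A\cup\mathit{adom}(M(W))]$. By Trimming, $g(W')=Q(M(W')\cup J')$ for all $W'\subseteq W$. The sets $M_p$ therefore give a configuration (a) of order at least
$$\frac{|W|/2^r-1}{2\sigma}$$
at $M(W)\cup J'$ or at $M(W-p_0)\cup J'$. Both instances satisfy $\|\cdot\|\le|A|+(r+1)c|W|$. By (P2), $|W|\le L$ for a constant $L$ independent of $D$ and of the exploration, including its depth. We choose $T=rL+1$.

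*Step 3: cutting at an unused layer.* At most $rL$ elements occur in $W$, so one of the $T$ layers $S_{t+1}\setminus S_t$ contains none of them. Put $S=S_t$ and
$$W_0=\{p\in W:el(p)\subseteq S\},\qquad E=M(W_0)\cup J[S].$$
Then $p_0\notin W_0$. By $(*)$ and closedness, $p{\restriction}S\in W_0$ for every $p\in W$.

Let $W'$ be either $W$ or $W-p_0$, and put
$$H=M(W'\setminus W_0)\cup(J\setminus J[S]),\qquad I=\mathit{adom}(H)\setminus S.$$
Every fact of $H$ meets $I$. The elements of $E$ outside $S$ lie in petals chosen for members of $W_0$, and these do not occur in $H$. Hence $(H,I)$ is an extension of $E$.

Its pooled patterns are the patterns $p{\restriction}S$ with $p\in W'\setminus W_0$. Each is a proper member of $W_0$, and so has $c$ disjoint matches in $E$. By (P1), $g(W')=Q(E\cup H)=Q(E)$. This holds for both choices of $W'$, a contradiction. The claim follows.

Finally, Trimming gives
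$$Q(D)=g(Z)=Q(M(Z)\cup J[S_T]).$$
The summary determines the last instance up to a permutation fixing $S_T$ pointwise. ∎

**Lemma 11.** *If (P1) and (P2) hold for every $\vec u$, then $q$ is definable in $\mathcal L_{cov}$.*

*Proof.* We treat each equality type of $\vec u$ separately, with its own $k$ and $T$. Build an exploration by adding, in each round, one minimal cover of size at most $k$ for every light pattern over the current set. Name the entries of $\vec u$ by the free variables, and the members of each added cover by further variables.

The *record* of this exploration specifies, in terms of these variables:

- which variables have equal values;
- which pooled patterns over each $S_t$ are heavy;
- for $t<T$, which variables list the cover chosen for each light pattern over $S_t$;
- which joint facts over $S_T$ hold.

The number of variables is bounded, so there are finitely many records up to renaming.

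The existence of an exploration with a given record is expressible in $\mathcal L_{cov}$. We nest one cover quantifier for each chosen cover, in the order of the rounds, and state the remaining conditions in the innermost conjunction. Heaviness is expressed by
$$\bigwedge_{j=0}^{k}\neg\exists y_1\dots y_j\,(\mathrm{cov}_\theta(\vec x,y_1,\dots,y_j)\land\top).$$
Minimal covers lie in the active domain, so the quantifiers have the intended meaning.

Suppose explorations for $(D,\vec u)$ and $(D',\vec u')$ have the same record. Matching equally named elements gives a bijection, which extends to a permutation carrying $\vec u$ to $\vec u'$ and one summary to the other. By Lemma 10, the two answers agree. Thus $q$ is defined by the disjunction over the records with a positive answer. ∎

*Proof of Theorem 2.* Lemmas 3 and 7 give the bounds in (1) and (2). If $q$ is not definable in $\mathcal L_{cov}$, then by Lemmas 9 and 11 the property $Q$ is hard for some $\vec u$, which gives the bound in (3). The cases are exhaustive, and their bounds are mutually incompatible.

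If all sorts are pooled, the size of an embedding counts all its facts, which proves the last assertion. If all are joint, it follows from Corollary 12 below, whose proof uses only Lemma 8. ∎

## 7 Particular Rules, Languages and Protocols

We begin with majority, intersection, and the other non-trivial quota rules with quota at least two.

**Corollary 12.** *Suppose all sorts are joint. Then either $q$ is quantifier-free definable, or $\mathrm{rand}(N)=\Omega(N)$ for all large $N$, already on profiles with $O(N)$ facts.*

*Proof.* If $Q$ is uniformly hard for no $\vec u$, Trimming gives $Q(D)=Q(D[A])$ for all $\vec u$ and $D$. This makes $q$ quantifier-free definable. ∎

Under union, we obtain a converse to the result of [1] on $\mathcal L^+_\exists$. A query is *preserved under homomorphisms* if $h(D)\subseteq D'$ implies $h(ans(D,q))\subseteq ans(D',q)$ for every map $h:\mathcal U\to\mathcal U$. Unions of conjunctive queries and Datalog queries are examples.

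We allow conjunctive queries to contain equalities between free variables, and require every quantified variable to occur in a relational atom. Such a query is *join-free* if no quantified variable occurs in two atoms.

**Corollary 13.** *Let $F$ be the union of $n\ge2$ instances, and let $q$ be preserved under homomorphisms. Either $q$ is a finite union of join-free conjunctive queries and $\mathrm{det}(N)=O(1)$, or $\mathrm{rand}(N)=\Omega(N)$ for all large $N$.*

*Proof.* Suppose $Q$ is uniformly hard for no $\vec u$. Given $D$, let $E$ consist of $D[A]$ and one match, with a new petal, of each proper pattern $\alpha{\restriction}A$ with $\alpha\in D$.

The instance $E$ absorbs these patterns, because a fresh match can be mapped homomorphically onto the existing one. By Lemma 8, $Q(E\cup D)=Q(E)$. Also, $E\cup D$ and $D$ map into each other by homomorphisms fixing $A$. Hence $Q(D)=Q(E)$.

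If $Q(D)$ holds, consider the conjunctive query that lists the equalities in $\vec u$ and the facts of $E$, with the elements outside $A$ quantified. It is join-free, it holds of $(D,\vec u)$, and it implies $q$ by preservation. Only finitely many such queries exist, and $q$ is their union.

A union of this form is a positive Boolean combination of equalities and single-atom formulas of $\mathcal L^+_\exists$, each of which needs at most one bit per agent. ∎

The boundary between cheap and expensive queries is effective for a larger language, which includes key and foreign-key checks with a single referenced column.

**Corollary 14.** *Given a regular aggregator, specified by its winning coalitions, and a Boolean combination $q$ of conjunctive queries with inequalities, it is decidable whether $q$ is definable in $\mathcal L_{cov}$. If it is not, $\mathrm{rand}(N)=\Omega(N)$ for all large $N$.*

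The sentence preceding the corollary must be narrowed: key checks belong to this language, but foreign-key checks in general do not, and for them only Theorem 2 is claimed.

*Proof.* Let $q$ have $v$ variables and $t$ relational atoms in total, and fix $\vec u$. In any instance, at most $t$ facts witness all the constituent conjunctive queries that are true. Deleting other facts does not change $Q$. So configurations (a) have order at most $t$, and (P2) holds.

Put $c=v+1$. An instance with $c$ disjoint matches of a proper pattern absorbs it. Indeed, a witnessing assignment that uses a fresh match avoids, together with $\vec u$, one of the $c$ petals. Exchanging the two petals gives a witness without the fresh match.

Consequently, if (P1) fails for this $c$, Lemma 8 shows that $Q$ is uniformly hard. If it holds for every $\vec u$, Lemma 11 applies.

It remains to test (P1) for this $c$. In a counterexample, retain witnesses for the conjunctive queries true in $E$ and for those true in $E\cup H$. For each retained pooled fact of $H$, retain also the required $c$ matches in $E$. The result is a counterexample with at most $(c+2)t$ facts. Up to permutations, there are finitely many candidates to check. ∎

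The procedure proposed in [1] has no follow-up questions. Call a protocol *one-round* if each agent sends a single message without seeing the others. Here too there is a dichotomy.

**Theorem 15.** *For every regular aggregator and every query $q$, exactly one of the following holds.*

1. *There is a constant $b$ such that each agent, knowing only $\vec u$ and $D_i$, can select $D_i'\subseteq D_i$ with $|D_i'|\le b$, so that $\vec u\in ans(F(\vec D),q)$ iff $\vec u\in ans(F(\vec D'),q)$.*
2. *For some $\varepsilon>0$, randomised one-round protocols need $\varepsilon N$ bits for infinitely many $N$.*

*Proof.* The first case gives cost $O(\log N)$, so it excludes the second. Suppose the second fails, and fix $\vec u$. Then $Q$ is not hard, so (P2) holds. By Lemma 6 and the Index bound, joint facts with an element outside $A$ never affect $Q$. Each agent discards them, along with the pooled facts for which it is not a nominator.

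Call a set $B$ of facts of one pooled sort *irredundant* if for each $\alpha\in B$ there is $E_\alpha\supseteq B-\alpha$ with $Q(E_\alpha+\alpha)\ne Q(E_\alpha)$. If a nominator's set $B$ is not irredundant, it can delete a fact $\alpha$ having no such $E_\alpha$. The new outcome still contains $B-\alpha$, so its value is unchanged whatever the other agents hold. It therefore suffices to bound the size of irredundant sets.

Suppose they have arbitrarily large sizes $m$. Choose each $E_\alpha$ inclusion-minimal. Its joint facts then lie inside $A$. Let $h$ be the number of its pooled facts outside $B$. By minimality, deleting any one of these changes the value at $E_\alpha$ or at $E_\alpha+\alpha$.

If $h>m$, this gives a configuration (a) of order at least $h/(2\sigma)$ at an instance with $\|\cdot\|=O(h)$. So (P2) forces $h\le m$ for large $m$. Applying permutations that fix $A\cup\mathit{adom}(B)$, we can place all the $E_\alpha$ over one set of $|A|+2rm$ elements.

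In Lemma 4, give Alice $X\subseteq B$ and give Bob $E_\alpha$. The outcome is $E_\alpha+\alpha$ if $\alpha\in X$, and $E_\alpha$ otherwise. Bob knows $Q(E_\alpha)$, so a one-round protocol solves Index with $o(m)$ bits, a contradiction. ∎

The two theorems draw different lines. Under union, "exactly one course is offered, and somebody takes it" needs only a few probes. Yet it encodes Index when Alice holds the enrolments and Bob holds the course, so it is expensive in one round.

Finally, we show that two qualifications in Theorem 2 cannot be dropped.

**Example 3.** Let agent 1 dictate a unary relation $P$, and let a unary relation $R$ be the union of two agents' relations. The query $|R|\ge\sqrt{|P|}$ costs $O(\sqrt N\log N)$ bits: agent 1 announces $|P|$, and each agent lists up to $\lceil\sqrt N\rceil$ members of $R$. It also needs $\Omega(\sqrt N)$ bits. Take $P=[m^2]$ and give the agents $[m]\setminus X$ and $[m]\setminus Y$ as their relations $R$; the query holds iff $X\cap Y=\emptyset$. Thus a dictated sort can destroy the gap.

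Next let $t_0=1$ and $t_{j+1}=2^{t_j}$. Under union, ask whether $|P|$ is one of the $t_j$. This query is hard, by configurations (a) at instances of size $t_j$. But for $N=t_{j+1}-1$, each agent need only list up to $t_j+1$ elements, at cost $O(\log^2N)$. So the general lower bound cannot hold for all large $N$. ∎

## 8 Conclusions and Related Work

For regular aggregators, we have characterised the queries whose answers can be tested with sublinear communication. They are exactly those of $\mathcal L_{cov}$, and boundedly many deterministic lookups decide each of them. Arbitrary messages, randomisation and unbounded interaction do not enlarge this class.

The result also bears on graph streaming [3, 17]. Consider an isomorphism-invariant graph property that ignores isolated vertices, on insertion-only streams in which edges may repeat. A probe takes one pass, and a streaming algorithm yields a protocol for the union of two edge sets. By Theorem 2, either the property is decided deterministically in $O(1)$ passes and $O(\log N)$ space, or the product of passes and space is $\Omega(N)$ for infinitely many $N$, even with randomisation.

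Three problems remain open. We have not classified the exact cost in the expensive case, nor the cost of listing all answers. Our arguments also do not cover non-monotonic or non-independent aggregators, such as the average voter rule of [1].
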